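# Gray-Box Optimization without Output Measurements: Minimax Regret for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumgärtner, Simpson and Diehl obtain regret $O(d\sqrt N\log N)$ over $N$ steps for a known Lipschitz loss composed with a linear model that has $d$ parameters and $k$ measured outputs. We ask how much of this guarantee survives if only the loss is measured. For bounded parameters, regressors and losses, Gaussian noise, and fixed $d$ and $k$, the worst-case regret has upper growth exponent $(\alpha+1)/(\alpha+2)$ in $N$. Here $\alpha=\alpha(d,k)$ is the exponent of an extremal problem about points and flats. We construct examples showing $\alpha\ge d-2^{-k}(d-k)$ for all $k\le d$. We then prove that these examples are optimal to leading order: $\alpha=(1-2^{-k})d+o(d)$ as $d\to\infty$, uniformly in $k$.

**Keywords:** gray-box optimization, black-box feedback, minimax regret, incidence geometry

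## 1. Introduction

A gray-box model offers a decision-maker two advantages over a black-box model. One is knowledge: the objective is a known loss evaluated at the outputs of a parametric model. The other is instrumentation: those outputs are measured. The two need not come together. A plant may be well understood even though its only sensor reports the overall cost.

Baumgärtner et al. (2026) use both advantages. They consider objectives
$$\varphi_n(u,\theta^\star)=l_n(u,A_n(u)\theta^\star),\qquad A_n(u)\in\mathbb R^{k\times d},$$
and prove that an optimistic method has regret $O(d\sqrt N\log N)$ for Lipschitz losses. For generalized linear bandits, square-root regret is possible from measurements of the objective alone. One may therefore hope to strengthen their theorem by dropping the output measurements.

We determine how far such an extension can go. With loss measurements, the worst gray-box problems are as hard as nonparametric optimization in an effective dimension
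$$\alpha(d,k)=(1-2^{-k})\,d+o(d).$$
Reaching average regret $\varepsilon$ can then take $\varepsilon^{-\alpha-2+o(1)}$ steps, compared with $\varepsilon^{-2+o(1)}$ under output measurements. To leading order, every additional output halves the distance between $\alpha$ and $d$.

### 1.1 Related Work

Filippi et al. (2010) obtain square-root regret for scalar links whose slope is bounded away from zero. Dong et al. (2021) show that a ReLU link can require exponentially many samples in $d$. Lipschitz bandits in dimension $d$ have regret exponent $(d+1)/(d+2)$ (Kleinberg et al., 2008). None of these results addresses the dependence on the number of outputs.

For $(d,k)=(2,1)$, our geometric problem is the minimal distance problem for points and lines. Its exponent is $3/2$, by the upper bound of Cohen et al. (2025) and the construction of Pohoata (2026). For lines in higher dimensions, Maldague et al. (2025) prove $\alpha(3,2)<3$, and Hunter et al. (2026) show that $\alpha(d,d-1)$ comes arbitrarily close to $d$. For fixed $k\ge2$, spherical caps and a volume argument place $\alpha/d$ between $1/2-o(1)$ and $1$. We are not aware of an earlier improvement of either constant.

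Our construction combines Pohoata's use of algebraic integers with the sphere argument of Behrend (1946). Our upper bound follows the strategy of Cohen et al.: rescale to a suitable cell, find incidences at a coarse scale, and compare scales by Fourier analysis. Finding coarse incidences from near-independence of positions and directions is also their idea, found independently by Dąbrowski et al. (2024). The choice of an almost extremal slope is borrowed from differentiability theory (Preiss, 1990).

### 1.2 Contribution

The main contribution is a pair of asymptotically matching bounds for several outputs. The construction gives each output its own digit, with digit lengths that double. The upper bound removes one output at a time by combining two cells, neither of which refines the other.

The upper bound does not determine $\alpha$ at finite $d$, and its $o(d)$ term is not explicit. The hard instances depend on the horizon and use saturated, nonconvex losses.

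### 1.3 Outline

Section 2 states the problem, and Section 3 reduces it to geometry. Sections 4 and 5 give the construction and the matching bound. Section 6 draws the consequences, and Section 7 concludes.

### 1.4 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mathbb B$ for a closed unit ball. Our $d$ and $k$ are $n_\theta$ and $n_z$ in Baumgärtner et al. (2026).

## 2. Problem statement

A problem is a known sequence $(\mathcal U_n,A_n,l_n)$, $0\le n<N$.

**Assumption 1 (Normalization).** The parameter satisfies $\theta^\star\in\mathbb B\subset\mathbb R^d$. The action sets $\mathcal U_n$ are finite but arbitrarily large. For all $n$ and $u$, we have $\|A_n(u)\|_{\mathrm F}\le1$, and $l_n(u,\cdot):\mathbb R^k\to[0,1]$ is $1$-Lipschitz.

The regret is $R_N=\sum_{n<N}\big(\varphi_n(u_n,\theta^\star)-V_n(\theta^\star)\big)$, where $V_n(\theta)=\min_u\varphi_n(u,\theta)$. If the outputs are measured with standard Gaussian noise, Baumgärtner et al. (2026) achieve $\mathbb E R_N=O(d\sqrt N\log N)$ on every such problem.

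Here the policy observes only
$$y_n=\varphi_n(u_n,\theta^\star)+v_n,\qquad v_n\sim\mathcal N(0,1)\text{ independent}.$$
We study
$$\mathcal R_N(d,k)=\sup_{\text{problems}}\ \inf_{\text{policies}}\ \sup_{\theta^\star\in\mathbb B}\ \mathbb E R_N .$$

**Definition 2 (Isolating family).** Pairs $(\theta_i,A_i)$ with $\theta_i\in\mathbb B$, $A_i\in\mathbb R^{k\times d}$ and $\|A_i\|_{\mathrm F}\le1$ are *$\delta$-isolating* if
$$\|A_i(\theta_j-\theta_i)\|\ge\delta\quad\text{for all }i\ne j.$$
Let $K(\delta)$ be the largest size of such a family, and set
$$\alpha(d,k)=\limsup_{\delta\to0}\frac{\log K(\delta)}{\log(1/\delta)}.$$

Points on a segment give $\alpha\ge1$. The points of an isolating family are $\delta$-separated, so $\alpha\le d$. Equality holds for $k\ge d$, by using $A_i=I/\sqrt d$ padded with zero rows.

## 3. Regret Analysis

We first apply the standard multi-armed bandit argument of Auer et al. (2002).

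**Lemma 3 (Lower bound).** If $0<\delta\le1$ and $K(\delta)\ge\max(4,N\delta^2)$, then $\mathcal R_N\ge N\delta/4$. A time-invariant problem suffices.

*Proof.* Take an isolating family of size $K=K(\delta)$. Give action $i$ the regressor $A_i$ and the saturated tracking loss
$$l(i,z)=\min(\delta,\|z-A_i\theta_i\|).$$
Under $\theta_j$, action $j$ costs zero and every other action costs $\delta$.

Let $T_j$ count the plays of action $j$, and let $\mathbb E_0$ refer to observations whose means all equal $\delta$. Pinsker's inequality gives
$$\mathbb E_jT_j\le\mathbb E_0T_j+\tfrac12N\delta\sqrt{\mathbb E_0T_j}.$$
The average over $j$ is at most $N/K+\frac12N\delta\sqrt{N/K}\le3N/4$. ∎

For the converse we use feel-good Thompson sampling (Zhang, 2022). Let $\Theta_0\subset\mathbb B$ be an $N^{-2}$-net of size at most $(3N^2)^d$. For $\eta\in(0,1]$, draw $\theta_n\in\Theta_0$ from
$$p_n(\theta)\propto\exp\Big(-\sum_{i<n}\big[\tfrac14(y_i-\varphi_i(u_i,\theta))^2+\eta V_i(\theta)\big]\Big).$$
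Play $u_n=u_n(\theta_n)$, where $u_n(\theta)$ is a fixed minimizer of $\varphi_n(\cdot,\theta)$.

**Lemma 4 (Upper bound).** Let $0<\delta\le1$ and $\Gamma=1+2K(\delta)\log(2K(\delta)/\delta)$. This policy satisfies
$$\mathbb ER_N\le3+2N\delta+\frac{d\log(3N^2)}{\eta}+\eta N(2+4\Gamma).$$

*Proof.* Moving $\theta^\star$ to the net changes each loss by at most $N^{-2}$. It changes the law of the data by at most $N^{-3/2}$ in total variation. At a cost of $3$, we may thus assume $\theta^\star\in\Theta_0$.

Put $\Delta_n(u,\theta)=\varphi_n(u,\theta)-\varphi_n(u,\theta^\star)$ and $D_n(\theta)=V_n(\theta)-V_n(\theta^\star)$. Let
$$S_n=\sum_{\theta,\theta'}p_n(\theta)p_n(\theta')\,\Delta_n(u_n(\theta),\theta')^2 .$$
Normalize the weights so that $\theta^\star$ always has weight one. Their sum starts at $|\Theta_0|$ and never falls below one. In expectation over $v_n$, each weight is multiplied by
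$$e^{-\Delta_n^2/8-\eta D_n}\le1-\Delta_n^2/16-\eta D_n+2\eta^2,$$
where we used $e^{-x}\le1-x+x^2$ for $x\ge-1$. Telescoping the logarithm of the sum yields
$$\sum_n\mathbb E\big[S_n/16+\eta D_n(\theta_n)\big]\le\log|\Theta_0|+2\eta^2N .$$

The regret at step $n$ equals $D_n(\theta_n)-\Delta_n(u_n,\theta_n)$. By Lemma 11 in the appendix, the conditional mean of $|\Delta_n(u_n,\theta_n)|$ is at most
$$2\delta+\sqrt{\Gamma S_n}\le2\delta+S_n/(16\eta)+4\eta\Gamma .$$
Summing over $n$ proves the claim. ∎

**Theorem 5 (Regret exponent).** For fixed $d$ and $k$,
$$\limsup_{N\to\infty}\frac{\log\mathcal R_N}{\log N}=\frac{\alpha+1}{\alpha+2}.$$

*Proof.* For $\alpha'>\alpha$, apply Lemma 4 with $\delta=N^{-1/(\alpha'+2)}$ and $\eta=1/(N\delta)$. For $0<\alpha'<\alpha$, there are arbitrarily small $\delta$ with $K(\delta)\ge\delta^{-\alpha'}$. Apply Lemma 3 with $N=\lfloor\delta^{-\alpha'-2}\rfloor$. ∎

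## 4. A Construction with Several Outputs

**Theorem 6 (Large isolating families).** Let $1\le k\le d$ and $\alpha_0=d-2^{-k}(d-k)$. Then $K(\delta)\ge\delta^{-\alpha_0+o(1)}$ as $\delta\to0$.

*Proof.* We may assume $m=d-k\ge1$. Fix an integer $g\ge2$. Constants $c,C$ below depend only on $d,k,g$.

Let $\beta=2^{1/g}$. Each element of $\mathbb Z[\beta]$ has unique integer coefficients in the basis $1,\dots,\beta^{g-1}$. Its *height* is the largest absolute coefficient, and $\pi$ denotes the coefficient of $\beta^{g-1}$.

Split $y\in\mathbb Z^{mg}$ into $m$ blocks of length $g$. Define $[y],[y]^*\in\mathbb Z[\beta]^m$ by sending a block $(a_0,\dots,a_{g-1})$ to $\sum_i a_i\beta^i$ and $\sum_i a_i\beta^{g-1-i}$, respectively. Then
$$\pi([y]^*\cdot[y'])=y\cdot y'.\tag{1}$$

For a large integer $H$, put
$$H_j=H^{2^{j-1}},\qquad Q=H^{2^k},\qquad w_j=Q/H_j^2\qquad(1\le j\le k).$$
These are integers, and $w_jH_j=w_{j-1}$ for $j\ge2$.

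Consider tuples $y=(y_1,\dots,y_k)$ with $y_j\in\mathbb Z^{mg}$ and $\|y_j\|\le H_j/8$. There are at least $cQ^{(1-2^{-k})mg}$ tuples and at most $Q^{k^2}$ Gram matrices $(y_i\cdot y_j)$. Keep the tuples with the most frequent Gram matrix.

For each kept tuple, and each $t\in\mathbb Z[\beta]^k$ whose entries have height at most $Q$ and satisfy $\pi(t_j)=0$, set
$$\theta=\Big(\sum_iw_i[y_i],\ t\Big),\qquad \text{row $j$ of }A=([y_j]^*,\ e_j).$$
Here $e_j$ is the $j$-th unit vector of $\mathbb R^k$. There are at least $cQ^{g\alpha_0-k^2-k}$ choices of $(y,t)$.

We claim that for two distinct choices, some entry of $A(\theta'-\theta)$ is nonzero and has height at most $CQ$. If $y=y'$, take an index with $t_j\ne t_j'$.

Otherwise, let $j$ be the first index with $y_j\ne y_j'$. Entry $j$ has height at most $2Q+CH_j\sum_{i\ge j}w_iH_i\le CQ$. By (1) and equality of the Gram matrices, its image under $\pi$ is
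$$\sum_{i\ge j}w_i\,y_j\cdot(y_i'-y_i)=-\frac{w_j}{2}\|y_j-y_j'\|^2+\sum_{i>j}w_i\,(y_j-y_j')\cdot y_i'.$$
The last sum is at most $\|y_j-y_j'\|\sum_{i>j}w_{i-1}/8\le w_j\|y_j-y_j'\|/4$. Since $\|y_j-y_j'\|\ge1$, the total is negative. This proves the claim.

The product of the $g$ conjugates of this entry is a nonzero integer, and each conjugate has modulus at most $CQ$. The entry therefore has modulus at least $cQ^{1-g}$. Dividing every $\theta$ and every $A$ by $CQ$ gives a $cQ^{-g-1}$-isolating family.

Consecutive values of $H$ give comparable scales, so
$$\liminf_{\delta\to0}\frac{\log K(\delta)}{\log(1/\delta)}\ge\frac{g\alpha_0-k^2-k}{g+1}.$$
Let $g\to\infty$. ∎

## 5. A Matching Upper Bound

We first show that a sufficiently spread-out family contains many pairs that violate isolation. We then show that every family that is too large has such a part.

### 5.1 Systems and cells

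Fix $k$. We work with sequences of objects, each with its own dimension $d$ and scale $\delta$, and suppress the index. The symbol $C_d$ stands for any of the finitely many constants below that depend only on $d$ and $k$. All sequences have $d\to\infty$, and $\delta\to0$ so quickly that $C_d=\delta^{-o(1)}$. Replacing $\delta$ by a fixed positive power preserves this property.

We write $U\lessapprox V$ for $U\le\delta^{-o(d)}V$, uniformly over any cells or frequencies involved. In particular, $\delta^{-O(1)}\lessapprox1$.

A *flag* is a triple $\omega=(\theta,A,t)$ with $\|\theta\|\le1$, $\|A\|_{\mathrm F}\le1$ and $t\in\mathbb R^k$. Define
$$M(\omega,\omega')=A(\theta'-\theta)+t'-t.$$
A *system* is a sequence of finitely supported probability measures $\mu$ on flags with $\|t\|\lessapprox1$. Its incidence probability is
$$I_\mu(w)=(\mu\otimes\mu)\{\|M\|\le w\}.$$

Let $a\ge0$, and let $G$ be a $k\times k$ matrix with $\|G^{-1}\|\le1$. A *cell of type $(a,G)$* is a set
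$$\{\omega:\ \|\theta-\theta_0\|\le\delta^a,\ \|G(A-A_0)\|_{\mathrm F}\le1\}.$$
Its *depth* is $h=(a,s)$, where $|\det G|=\delta^{-s}$. We put $|h|=a+s$.

For a subset $Y$ of this cell, let $\mu_Y$ be $\mu$ conditioned on $Y$ and rescaled by
$$(\theta,A,t)\mapsto\big(\delta^{-a}(\theta-\theta_0),\ G(A-A_0),\ \delta^{-a}G(t+A_0\theta)\big).$$
For bounded depths this is again a system. A cell of type $(a',G')$ in the new coordinates has type $(a+a',G'G)$ in the old ones, so depths add. Rescaling replaces $M$ by $\delta^{-a}GM$, which gives
$$I_{\mu_Y}(w)\le\mu(Y)^{-2}I_\mu(w).\tag{2}$$

For a *slope* $b=(b_1,b_2)$, a system is *$(b,\gamma,r)$-spread* if every cell with $|h|\le r$ has mass $\lessapprox\delta^{d(b\cdot h-\gamma)}$. With $\delta^r$ in place of $\delta$, it is then $(b,\gamma/r,1)$-spread.

For $\lambda\in\mathbb R^k$ with $\|\lambda\|=\delta^{-r}\ge1$, let
$$P(\lambda)=\sup_{\theta_0}\mu\{\|\theta-\theta_0\|\le\delta^r\},\qquad L(\lambda)=\sup_\zeta\mu\{\|A^\top\lambda-\zeta\|\le1\}.$$
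Let $G_\lambda$ stretch the direction of $\lambda$ by $\|\lambda\|$ and fix $\lambda^\perp$. The sets in these two suprema are covered by $C_d$ cells of types $(r,I)$ and $(0,G_\lambda)$, respectively. Their depths are $(r,0)$ and $(0,r)$.

**Lemma 7 (Transfer between scales).** Let $0<\kappa\le1$ and $\gamma\ge0$. Let $D$ be diagonal with entries in $[1,1/\delta]$. Suppose that
$$(\mu\otimes\mu)\{\|DM\|\le1\}\lessapprox\|D\|^{-\kappa d},$$
and that, for all $\lambda\in D\mathbb B$ with $\|\lambda\|\ge1$,
$$P(\lambda)L(\lambda)\lessapprox\delta^{-2\gamma d}\|\lambda\|^{-(1+2\kappa)d}.$$
Then $I_\mu(w)\lessapprox\delta^{-\gamma d}w^{\kappa d}$ for $\|D^{-1}\|\le w\le1$.

The proof is in the appendix. For $D=\delta^{-r}I$, the second hypothesis holds whenever $\mu$ is $(b,\gamma,r)$-spread with $b_1+b_2\ge1+2\kappa$.

### 5.2 Spread systems have many incidences

**Proposition 8 (Incidence bound).** For $0<\kappa\le1$, there is $\gamma_k(\kappa)>0$ with the following property. Every $(b,\gamma_k(\kappa),1)$-spread system with $b_1+b_2\ge1+8\kappa$ eventually satisfies $I_\mu(\delta)\ge\delta^{\kappa d}$.

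*Proof.* We use induction on $k$. For $k=0$, the incidence probability is one.

Suppose the statement holds for $k-1$ and fails for $k$ and $\kappa$. Counting cells of depths $(1,0)$ and $(0,1)$ shows that a $(b,\gamma,1)$-spread system has $b_1,b_2\le1+\gamma$. We can therefore diagonalize counterexamples with $\gamma\to0$ and convergent slopes. This gives a $(b^0,0,1)$-spread system with $b_1^0+b_2^0\ge1+8\kappa$ and $I_\mu(\delta)\le\delta^{\kappa d}$.

*Step 1: An almost extremal slope.* Call $b$ *bad* if $b_1+b_2\ge1+4\kappa$ and some $(b,0,1)$-spread system has $I_\mu(\delta)\lessapprox\delta^{\kappa'd}$ for a $\kappa'\in(\kappa/2,\kappa]$. Bad slopes lie in $[0,1]^2$, and $b^0$ is bad.

Let $\mathbf 1=(1,1)$ and $\Psi(b)=\|b+\mathbf 1/\kappa\|^2$. Let $\Psi^*$ be the supremum of $\Psi$ over bad slopes. Fix $\varepsilon>0$ with
$$4k\varepsilon\le\min\{\gamma_{k-1}(\kappa/4),\ \kappa/8\}.\tag{3}$$
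Choose a bad $b$ with $\Psi(b)\ge\Psi(b^0)$ and $\Psi(b)>\Psi^*-\varepsilon^2$. Expanding the first inequality gives $b_1+b_2\ge1+7\kappa$.

Let $\xi$ be orthogonal to $b+\mathbf 1/\kappa$, with $\|\xi\|=\varepsilon$ and $\xi_1>0>\xi_2$. Then $\Psi(b\pm\xi)>\Psi^*$. Hence, for a small $\varepsilon'\in(0,\varepsilon)$, neither of the slopes
$$b^\pm=b\pm\xi-\varepsilon'\mathbf 1$$
is bad.

Let $\mu$ and $\kappa'$ witness that $b$ is bad. Fix $T>0$ such that $\kappa''=\kappa'-12T>\kappa/2$, so $T<1/24$. Lemma 7 gives $I_\mu(\delta^{1/2})\lessapprox\delta^{\kappa'd/2}$. By (2),
$$\mu(Y)\gtrapprox\delta^{3Td}\quad\Longrightarrow\quad I_{\mu_Y}(\delta^{1/2})\lessapprox\delta^{\kappa''d/2}.\tag{4}$$

*Step 2: Two families of heavy cells.* Define
$$\phi_\pm(h)=b^\pm\cdot h-4\varepsilon(|h|-T)_+.$$
Fix a sign and a set $X$ with $\mu(X)\ge1/3$. Among cells $W$ with $|h|\le1$, maximize $\mu(X\cap W)\delta^{-d\phi_\pm(h)}$ to within a factor of two. Comparison with the unit cell shows that $Y=X\cap W$ satisfies
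$$\mu(Y)\ge\tfrac16\delta^{d\phi_\pm(h)}.\tag{5}$$
Since $\mu$ is spread, $\phi_\pm(h)\ge b\cdot h-o(1)$. This implies $|h|\le4T/3+o(1)$.

We claim that $|h|\ge T-o(1)$, uniformly in $X$. Otherwise $|h|\le T-\rho$ along a subsequence, for some $\rho>0$. By maximality, a cell of depth $h'$ with $|h'|\le1/2$ has $\mu_Y$-mass at most
$$2\delta^{d(\phi_\pm(h+h')-\phi_\pm(h))}.$$
Thus $\mu_Y$ is both $(b^\pm,0,\rho)$-spread and $(b-6\varepsilon\mathbf 1,0,1/2)$-spread. Both slopes have sum at least $1+4\kappa$.

By (4), (5) and Lemma 7, we get $I_{\mu_Y}(\delta^\rho)\lessapprox\delta^{\rho\kappa''d}$. At scale $\delta^\rho$, this makes $b^\pm$ bad, a contradiction. The claim follows.

Starting from the support of $\mu$, remove such pieces $Y$ until less than $1/3$ of the mass remains. Do this separately for each sign. The flags removed in both runs have mass at least $1/3$.

Round $a$ to accuracy $1/\log(1/\delta)$, and round $G$ to a $1/2$-net of the permitted matrices. There are $\delta^{-O(k^2)}$ rounded types. Depths change by $o(1)$, and each cell is covered by $C_d$ cells of its rounded type.

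By pigeonholing and (5), some set $X$ with $\mu(X)\gtrapprox1$ has two covers. For each sign, it is covered by
$$m_\pm\lessapprox\delta^{-d\phi_\pm(h_\pm)}$$
cells of a single type $(a_\pm,G_\pm)$.

Pass to a subsequence on which the depths converge, and use their limits in exponents. Then $T\le|h_\pm|\le2T$ and $e_\pm:=\phi_\pm(h_\pm)-b\cdot h_\pm\ge0$. Their sum is
$$e=\xi\cdot(h_+-h_-)-\varepsilon'(|h_+|+|h_-|)-4\varepsilon(|h_+|+|h_-|-2T).$$
Put $x=a_+-a_-$ and $y=s_--s_+$. Since $e\ge0$, we have $\xi\cdot(h_+-h_-)>0$, so $\max(x,y)>0$. Also $|h_+|+|h_-|-2T\ge|x-y|$. Therefore
$$0\le e<2\varepsilon\max(x,y)-4\varepsilon|x-y|.$$
With $\tau=\max(x,y)/(2k)\le T$, it follows that
$$a_+-a_->\tau,\qquad s_--s_+>k\tau,\qquad e<4k\varepsilon\tau.\tag{6}$$
So one cover is finer in the parameter and the other is finer in the regressor.

*Step 3: A common parent.* Diagonalize simultaneously, writing $G_\pm^\top G_\pm=S^\top E_\pm^2S$ with $E_\pm$ positive diagonal. Using the entrywise minimum, set
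$$E=\min(E_+,E_-),\qquad G=\sqrt2\,ES,\qquad \Delta_\pm=E_\pm E^{-1}.$$
Then $(G^\top G)^{-1}\preceq\frac12\sum_\pm(G_\pm^\top G_\pm)^{-1}\preceq I$. At the cost of a factor $C_d$ in $m_\pm$, we may replace $G_\pm$ by $\Delta_\pm G$.

Introduce the types $(a_-,G)$ and $(a_+,\Delta_+\Delta_-G)$, with depths $h_\wedge$ and $h_\vee$. They satisfy $h_\wedge+h_\vee=h_++h_-$.

Each of the four types has the form $(a,\Delta G)$ with $\Delta$ diagonal. Associate with it a partition into products of dyadic cubes. The side is $\delta^a/\sqrt{kd}$ for $\theta$ and $1/(\Delta_{jj}\sqrt{kd})$ for row $j$ of $GA$, both rounded down to powers of two. Each atom lies in a cell of that type, and each cell meets at most $C_d$ atoms. We may thus let $m_\pm$ count the atoms that meet $X$.

The $+$ and $-$ partitions refine the $\wedge$ partition. Their common refinement is the $\vee$ partition.

Let $\nu$ be $\mu$ conditioned on $X$. It is $(b,0,1)$-spread. Let $p\lessapprox\delta^{d\,b\cdot h_\vee}$ be the largest $\nu$-mass of a $\vee$-atom. For a $\wedge$-atom $Q$, let $n_\pm$ count its $\pm$-atoms of positive mass.

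For each sign, the atoms with $n_\pm>3m_\pm\nu(Q)$ have total mass at most $1/3$. Choose a $Q$ of positive mass for which neither inequality holds. Then
$$1\le\frac{n_+n_-p}{\nu(Q)}\le9m_+m_-p\,\nu(Q)\lessapprox\delta^{-d(b\cdot h_\wedge+e)}\nu(Q)\lessapprox\delta^{-de}.\tag{7}$$
In particular, $\nu(Q)\gtrapprox\delta^{d(b\cdot h_\wedge+e)}\gtrapprox\delta^{3Td}$. Hence $\nu_Q$ is $(b,e,1/2)$-spread, and (4) applies to it. Lemma 7 gives
$$I_{\nu_Q}(5\delta^\tau)\lessapprox\delta^{d(\kappa\tau/2-e)}.\tag{8}$$

*Step 4: Removing an output.* Work in the rescaled coordinates of $Q$. Write $U$ for its $+$-atoms and $W$ for its $-$-atoms. By (6), $\theta$ varies by at most $\delta^\tau$ on each $U$. Moreover, $\det\Delta_-\ge\delta^{-k\tau}$. Hence some row $j$ of $A$ varies by at most $\delta^\tau$ on each $W$.

Subdivide each $U$ so that $t$ varies by at most $\delta^\tau$. Subdivide each $W$ so that entry $j$ of $c=t+A\theta$ does too. This multiplies $n_\pm$ by factors $\lessapprox1$. Since $M=c'-c+(A-A')\theta'$, all pairs within one $W$ have $|M_j|\le2\delta^\tau$.

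Discard every $U$ with $\nu(U)<\nu(Q)/(4n_+)$. Call the remaining part $W'$ of $W$ *heavy* if $\nu(W')\ge\nu(Q)/(4n_-)$. Heavy parts carry at least half the mass of $Q$, and each satisfies
$$\nu(W')\gtrapprox1/m_-\gtrapprox\delta^{d(b\cdot h_-+e)}.$$
Rescaled in its cell of depth $h_-$, a heavy part is therefore $(b,e,\tau)$-spread. It remains so after deleting row $j$. Indeed, a cell for the other rows is covered by $C_d$ full cells of the same depth.

By (3) and (6), the induction hypothesis applies at scale $\delta^\tau$ with $\kappa/4$. It applies uniformly, since we may select the worst $W'$ at each index. The rescaling from $Q$ to $W'$ multiplies $M$ by the diagonal matrix $\Delta_-\succeq I$. Thus, in the coordinates of $Q$, a fraction at least $\delta^{\kappa\tau d/4}$ of the pairs in $W'$ satisfy $\|M\|\le3\delta^\tau$.

For $\omega\in W'$, let $f(\omega)$ be the fraction of $W'$ with $\|M(\omega,\cdot)\|\le3\delta^\tau$. These flags meet at least $f(\omega)\nu(W')/p$ retained atoms $U$. Every flag in those atoms has $\|M(\omega,\cdot)\|\le5\delta^\tau$. By (7), those atoms form a fraction of $Q$ that is at least
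$$\frac{f(\omega)\nu(Q)}{16n_+n_-p}\gtrapprox f(\omega)\delta^{de}.$$
Averaging over $\omega$ yields $I_{\nu_Q}(5\delta^\tau)\gtrapprox\delta^{d(\kappa\tau/4+e)}$. This contradicts (8), because $e<\kappa\tau/8$. ∎

### 5.3 The size of isolating families

**Theorem 9 (Matching bound).** For every fixed $k$,
$$\limsup_{d\to\infty}\frac{\alpha(d,k)}{d}\le1-2^{-k}.$$

*Proof.* Suppose not. Then, for some $\eta\in(0,1]$, there is a sequence of sets $X$ of flags with $t=0$ such that
$$\|M\|>2\delta\ \text{ for distinct flags},\qquad |X|\ge\delta^{-(1+2\eta)(1-2^{-k})d}.$$
Here $\delta$ can be chosen to decrease as quickly as Section 5.1 requires.

For a matrix $D$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define
$$c_j(D)=\frac{\max(0,\log\sigma_j)}{\log(1/\delta)},\qquad \Phi(D)=\sum_j2^{-j}c_j(D).$$
After rescaling in a cell $W$ of type $(a,G)$, distinct flags satisfy $\|DM\|>2$, where $D=\delta^{a-1}G^{-1}$. Choose $W$ to maximize
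$$|X\cap W|\,\delta^{(1+\eta)d\Phi(D)}$$
to within a factor of two.

We may assume $a\le1$ and $\|G\|\le1/\delta$. Truncating larger values enlarges the cell and leaves $\Phi$ unchanged. After rotating the outputs, $D$ is diagonal with decreasing entries. Write $c_j=c_j(D)$.

Comparison with the unit cell gives
$$|X\cap W|\gtrapprox\delta^{-d(\eta+c_1)/2}.\tag{9}$$
No two rescaled flags agree to within $\delta^{c_1}$ in both $\theta$ and $t$. Hence $|X\cap W|\lessapprox\delta^{-dc_1}$, so $c_1$ stays bounded away from zero.

Pass to a subsequence on which all $c_j$ converge. Let $q\ge1$ be the number of positive limits. If $q<k$, retain a fraction $\gtrapprox1$ of the rescaled flags on which $\theta$ and $t$ each vary by at most $\delta^{c_{q+1}}/2$. The last $k-q$ entries of $DM$ then have norm at most one. Delete these rows from the flags, and restrict $D$ to its first $q$ coordinates.

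Let $\mu$ be uniform on the resulting flags. Distinct flags still have $\|DM\|>1$, so (9) gives
$$(\mu\otimes\mu)\{\|DM\|\le1\}\lessapprox\|D\|^{-d/2}.\tag{10}$$
The deleted rows contribute $o(1)$ to $\Phi$. By the choice of $W$, each cell $W'$ of type $(a',G')$ satisfies
$$\mu(W')\lessapprox\delta^{(1+\eta)d\,[\Phi(D)-\Phi(D')]},\qquad D'=\delta^{a'}DG'^{-1}.\tag{11}$$
Write $c_j'=c_j(D')$, and let $\rho=\frac12\lim c_q>0$.

First consider depths with $a'+s'\le\rho$. All singular values of $D'$ then exceed one. Moreover, $c_j'\le c_j-a'$ and $\sum_j(c_j-a'-c_j')=s'$. Therefore
$$\Phi(D)-\Phi(D')\ge(1-2^{-q})a'+2^{-q}s'.$$
Thus $\mu$ is $(b,0,\rho)$-spread with $b_1+b_2=1+\eta$. Proposition 8 eventually gives
$$I_\mu(\delta^\rho)\ge\delta^{\rho\eta d/8}.\tag{12}$$

Next take $\lambda\in D\mathbb B$ with $\|\lambda\|=\delta^{-r}\ge1$, so that $r\le c_1$. For the type $(r,I)$,
$$\Phi(D)-\Phi(\delta^rD)=\sum_{j\le q}2^{-j}\min(r,c_j).\tag{13}$$
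For the type $(0,G_\lambda)$, we have $\|D'^{-1}\|\le\|D^{-1}\|+\|D^{-1}\lambda\|\le2$. Taking determinants, the decrements $u_j=c_j-c_j'\ge0$ sum to $r+o(1)$.

The matrices $D$ and $D'$ agree on $\lambda^\perp$. Interlacing gives $c_j'\ge c_{j+1}$, where we set $c_{q+1}=0$. Hence $\sum_{i>j}u_i\le c_{j+1}$, and
$$u_1+\dots+u_j\ge(r-c_{j+1})_+-o(1).$$
Summation by parts yields
$$\Phi(D)-\Phi(D')\ge\sum_{j=2}^q2^{-j}(r-c_j)_++2^{-q}r-o(1).\tag{14}$$

The right-hand sides of (13) and (14) add up to $r-o(1)$. By (11), $P(\lambda)L(\lambda)\lessapprox\|\lambda\|^{-(1+\eta)d}$. Lemma 7 with $\kappa=\eta/2$, together with (10), now gives $I_\mu(\delta^\rho)\lessapprox\delta^{\rho\eta d/2}$. This contradicts (12). ∎

## 6. The value of output measurements

**Corollary 10 (Effective dimension).** Under Assumption 1 and Gaussian loss measurements, the following statements hold.

1. For fixed $k\le d$ and $\alpha_0=d-2^{-k}(d-k)$, time-invariant problems already give
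$$\mathcal R_N(d,k)\ge N^{\frac{\alpha_0+1}{\alpha_0+2}-o(1)}\qquad(N\to\infty).$$
2. The effective dimension in Theorem 5 satisfies
$$\lim_{d\to\infty}\ \sup_{k\ge1}\left|\frac{\alpha(d,k)}d-(1-2^{-k})\right|=0.$$

*Proof.* For the first statement, combine Theorem 6 and Lemma 3 with $\delta=N^{-1/(\alpha'+2)}$, and let $\alpha'\uparrow\alpha_0$.

For the second, we always have $1-2^{-k}\le\alpha/d\le1$. The error is thus at most $2^{-k_0}$ for $k\ge k_0$. Theorem 9 handles the finitely many $k<k_0$. Let $k_0\to\infty$. ∎

For example, with four parameters and two outputs, there are problems on which every policy based on loss measurements has worst-case regret at least $N^{9/11-o(1)}$. With output measurements, the optimistic method has regret $O(\sqrt N\log N)$ on the same problems.

Few outputs are needed to approach the fully nonparametric rate. If $k\ge\log_2d+j$, then $\alpha\ge d-2^{-j}$. For lines in $\mathbb R^d$, Theorem 6 gives $\alpha(d,d-1)\ge d-2^{1-d}$.

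## 7. Conclusions and Outlook

For general Lipschitz losses, the square-root guarantee of gray-box optimization depends on measuring the outputs. Knowing the loss and the model is not enough. With loss measurements alone, the best worst-case guarantee has effective dimension $(1-2^{-k})d+o(d)$.

We leave open whether $\alpha(d,k)=d-2^{-k}(d-k)$ holds exactly for all $k\le d$. Our upper bound discards factors $\delta^{-O_k(1)}$ and cannot decide this. It would also be useful to determine how the answer changes for convex losses.

## Appendix A. Additional Lemmas

The first lemma is a weighted independence-number bound of the kind used for feedback graphs (Alon et al., 2015).

**Lemma 11 (Decoupling).** In the notation of Lemma 4,
$$\sum_\theta p_n(\theta)\,|\Delta_n(u_n(\theta),\theta)|\le2\delta+\sqrt{\Gamma S_n}.$$

*Proof.* Drop the index $n$. Write $K=K(\delta)$ and $f(\theta)=|\Delta(u(\theta),\theta)|\le1$. Define
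$$\mathcal N(\theta)=\{\theta':\|A(u(\theta))(\theta'-\theta)\|<\delta\},\qquad q(\theta)=p(\mathcal N(\theta)).$$

We first show that $p\{q\le s\}\le2Ks$. In any nonempty $Y\subset\{q\le s\}$, double counting gives a point $\theta'\in Y$ with
$$p\{\theta\in Y:\theta'\in\mathcal N(\theta)\}\le s.$$
Select $\theta'$, and delete this set together with $\mathcal N(\theta')$. This removes mass at most $2s$. Start from $Y=\{q\le s\}$ and repeat until nothing remains. The selected points, with their regressors, are $\delta$-isolating. There are thus at most $K$ rounds.

For $s_0=\delta/(2K)$, we obtain $p\{q\le s_0\}\le\delta$ and
$$\sum_{q(\theta)>s_0}\frac{p(\theta)}{q(\theta)}\le1+\int_{s_0}^1\frac{p\{q\le s\}}{s^2}\,ds\le\Gamma.$$
Lipschitz continuity gives $S\ge\sum_\theta p(\theta)q(\theta)(f(\theta)-\delta)_+^2$. Cauchy–Schwarz on $\{q>s_0\}$ completes the proof. ∎

We use the following consequence of the double large sieve (Bombieri and Iwaniec, 1986, Lemma 2.4). Let $\sigma,\sigma'$ be finitely supported complex measures on $R\mathbb B$ and $\mathbb B$ in $\mathbb R^d$, with $R\ge1$ and total variations at most one. Then
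$$\Big|\iint e^{-2\pi i\zeta\cdot\theta}\,d\sigma(\zeta)\,d\sigma'(\theta)\Big|^2\le C_dR^d\,\sup_\zeta|\sigma|(\zeta+\mathbb B)\,\sup_\theta|\sigma'|(\theta+\mathbb B/R).$$

*Proof of Lemma 7.* Let $F(\lambda)=\mathbb Ee^{-2\pi i\lambda\cdot M}$ under $\mu\otimes\mu$. The only term of $\lambda\cdot M$ involving both flags is $(A^\top\lambda)\cdot\theta'$. For $\|\lambda\|\ge1$, the sieve gives
$$|F(\lambda)|^2\le C_d\|\lambda\|^dP(\lambda)L(\lambda).\tag{15}$$

Fix a Schwartz function $\chi$ on $\mathbb R^k$ whose Fourier transform equals one on $\mathbb B$ and vanishes outside $2\mathbb B$. Put $D_1=\delta^{-1/d}D$, $J=\lfloor\kappa d\rfloor$, and
$$f(y)=\det(D_1)\,\mathbb E\chi(D_1(y-M)).$$
Then $\hat f=F$ on $D_1\mathbb B$, and $\hat f$ vanishes outside $2D_1\mathbb B$.

For $\lambda\in2D_1\mathbb B$, the vector $\lambda_0=\delta^{1/d}\lambda/2$ lies in $D\mathbb B$. If $\|\lambda_0\|\ge1$, use (15) and $P(\lambda)L(\lambda)\le P(\lambda_0)L(\lambda_0)$. Otherwise use $|F|\le1$. In both cases,
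$$\|\lambda\|^J|F(\lambda)|\lessapprox\delta^{-\gamma d}.$$
The support of $\hat f$ has volume $\lessapprox1$. All derivatives of $f$ of order $J$ are therefore $\lessapprox\delta^{-\gamma d}$.

If $\|DM\|>1$, then $\|D_1M\|>\delta^{-1/d}$. At such points, the derivatives of $\chi$ up to order $d$ are at most $C_d\delta^d$. A derivative of $f$ of order $j<J$ at zero is thus at most
$$C_d\|D_1\|^{k+j}\big(\mathbb P\{\|DM\|\le1\}+\delta^d\big)\lessapprox\|D\|^{j-\kappa d}.$$
Taylor's theorem gives
$$|f(y)|\lessapprox\sum_{j<J}\|D\|^{j-\kappa d}\|y\|^j+\delta^{-\gamma d}\|y\|^J.$$

Finally, fix a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $\mathbb B$ and Fourier support in $\mathbb B$. For $\|D^{-1}\|\le w\le1$, the transform of $\psi(\cdot/w)$ is supported where $\hat f=F$. Since $w\|D\|\ge1$,
$$I_\mu(w)\le\mathbb E\psi(M/w)=\int\psi(y/w)f(y)\,dy\lessapprox\delta^{-\gamma d}w^{\kappa d}.\qquad∎$$
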